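# Belief Space Planning with Joint Chance Constraints over Convex Regions via a Half-Space Principle for Gaussian Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk Signal Temporal Logic (RiSTL) planning in Gaussian belief space can be written as a mixed-integer convex program (MICP) when each risk predicate concerns a half-space. The risk of leaving a whole region is a joint chance constraint with a decision-dependent covariance, and its convexity is much less understood. We show that half-spaces decide this question. Fix a twice continuously differentiable parameterization of the covariance, let the mean vary freely, and fix a risk level below 1/2. If the risk of leaving each half-space is convex in the mean and the parameter below that level, then so is the risk of leaving every closed convex set, in any dimension. The same principle holds for log-concavity of the success probability. In information form, the risk is convex up to 0.28 and the success probability is log-concave up to risk 0.36, and we determine both thresholds exactly. This gives a sound and complete MICP for concave predicates, under maximum likelihood observations and piecewise matrix-concave information. For convex sets of sufficiently large measure, it also gives a sharp Ehrhard inequality with different covariances and the strong (B)-inequality without symmetry.

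## I. Introduction

Signal Temporal Logic (STL) [2] describes a mission by saying where a robot must be and when. A typical requirement is that *a drone stays inside a corridor for 30 seconds and then settles within 20 cm of a charging pad*. When the state is estimated from noisy measurements, RiSTL [3], [4] asks that such requirements hold with a prescribed probability under the robot's belief. Han, Verhagen, Liang, and Tumova [1] recently showed that this planning problem becomes an MICP when the Gaussian belief is described by its mean and precision matrix.

Their risk predicates are half-spaces, and a polygon is encoded by one predicate per face. Each face is then respected with the prescribed probability, but the polygon need not be. The usual repair divides the risk among the faces by Boole's inequality [5]. This is conservative, and it does not apply directly to curved regions. One would prefer to impose $\Pr[x\in K]\ge 1-\tau$ for the region $K$ itself, with both the mean and the covariance as decision variables.

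For a fixed covariance, this constraint is convex by Prékopa's theorem [6], which Ehrhard's inequality [7] sharpens. For a variable covariance, convexity is known for two parallel faces [8], for independent or specially correlated rows [6], [9], and above probability thresholds that depend on the dimension or the data [10], [11]. For centered Gaussians and symmetric sets, the (B)-theorem [12] gives log-concavity under exponential rescaling of the axes. It fails for general convex sets [13], [14]. Milman, Nakamura, and Tsuji [15] recently recovered and extended it through a Brunn–Minkowski inequality for Gaussians with different covariances.

We show that no symmetry, independence, or bound on the dimension is needed. Convexity of the risk can be tested on half-spaces alone, where it reduces to a scalar differential inequality. The proof decomposes the Gaussian into one-dimensional Gaussians that all carry the same risk. We make three contributions.

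1. We characterize the smooth covariance parameterizations for which the risk of leaving every closed convex set is convex below a given level $\tau<1/2$. We do the same for log-concavity of the success probability (Theorem 1).
2. We extend the exact MICP of [1], under its assumptions, to all concave predicates with $\tau\le0.36$ (Theorem 2). For conjunctive missions, we also prove convexity of the closed-loop chance constraint in two settings: fixed gains with sensor noise evaluated along the nominal path, and a fixed sensor with gains optimized over a bounded-response set (Theorem 3).
3. We obtain sharp Ehrhard inequalities with different covariances above explicit probability levels, and the strong (B)-inequality for all convex sets above the optimal level $0.7995\ldots$ (Corollary 1).

## II. Preliminaries

### A. Gaussian Belief Dynamics

We use the model of [1],
$$x_{t+1}=A_tx_t+B_tu_t+\omega_t,\qquad y_t=H_tx_t+\nu_t .$$
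The initial state is Gaussian with positive definite covariance. The noises are Gaussian with covariances $W_t\succ0$ and $V_t(x_t)\succ0$. The filter evaluates $V_t$ at the predicted mean. Assuming maximum likelihood observations [16], the mean $\mu_t$ and precision $\Lambda_t$ evolve by
$$\mu_{t+1}=A_t\mu_t+B_tu_t,\qquad \Lambda_{t+1}=(A_t\Lambda_t^{-1}A_t^\top+W_t)^{-1}+\mathcal I_{t+1}(\mu_{t+1}),\tag{1}$$
where $\mathcal I_t=H_t^\top V_t^{-1}H_t$. As in [1], we assume that $\mathcal I_t$ is the pointwise largest, in the semidefinite order, of finitely many matrix-concave functions.

### B. Belief Space Risk Signal Temporal Logic

A formula $\psi$ is built from atomic predicates by conjunction, disjunction, and the time-bounded operators always, eventually, and until. Each predicate $p$ has a value $h^p(\mu_t,\Lambda_t,u_t)$. The robustness $\rho^\psi$ is the usual nested minimum and maximum of these values [1], [17]. It is nondecreasing in each of them.

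### C. Gaussian Notation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $\lambda=\phi/\Phi$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $G\sim\gamma$. For $r>0$,
$$\frac{r\phi(r)}{1+r^2}\le\bar\Phi(r)\le\frac{\phi(r)}r,\qquad \lambda(r)(r+\lambda(r))<1,\qquad \phi(r)^2\le\frac2\pi\Phi(r)\bar\Phi(r).\tag{2}$$
The first pair are the Mills bounds. The second inequality says that a truncated normal has positive variance. The third is equivalent to $(2\Phi(r)-1)^2\le1-e^{-r^2}$, which compares a square with its circumscribed disc. We also use that
$$r\bar\Phi(r)/\phi(r)=\int_0^\infty e^{-t-t^2/(2r^2)}\,dt\quad\text{is increasing in }r.\tag{3}$$

A *smooth body* is a compact convex set with nonempty interior and $C^\infty$ boundary.

## III. Problem Formulation

### A. Atomic Predicates

Let $\bar h(x,u)$ be any real-valued concave function and let $\tau\in(0,1)$. We define the *risk predicate*
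$$h^p(\mu,\Lambda,u)=\max\{\eta:\ \Pr[\bar h(x,u)\ge\eta]\ge1-\tau\},\qquad x\sim\mathcal N(\mu,\Lambda^{-1}).\tag{4}$$
For affine $\bar h$ this is the Value-at-Risk predicate of [1]. A minimum of affine functions gives the joint chance constraint of a polytope, and $\bar h=r-\|x-x_{\rm goal}\|$ gives that of a ball. We also allow the uncertainty and control-magnitude predicates of [1], which are concave and nondecreasing in $\Lambda$.

### B. Trajectory Optimization

**Problem 1.** Given $\psi$, $\alpha\ge0$, and an initial belief, minimize $\alpha\sum_t\|u_t\|^2-\eta$ subject to (1), $\rho^\psi\ge\eta\ge0$, and the risk budget
$$\sum_t\Pr[x_t\notin S_t]\le\Delta,\qquad x_t\sim\mathcal N(\mu_t,\Lambda_t^{-1}).\tag{5}$$

The safe sets $S_t$ are closed and convex. Taking each $S_t$ to be the whole space removes (5).

The dynamics (1) can be convexified as in [1]. The difficulty lies in (4) and (5), which have no closed form. We treat them for a general parameterization of the covariance.

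## IV. A Half-Space Principle for Gaussian Risk

Let $\Theta$ be a convex subset of a Euclidean space. Let $\Sigma(\theta)\succeq0$ be a $d\times d$ matrix that is $C^2$ along every segment of $\Theta$. For a closed convex $K\subseteq\mathbb R^d$, define
$$F_K(\mu,\theta)=\mathcal N(\mu,\Sigma(\theta))(K),\qquad R_K=1-F_K,\qquad \beta_K=\Phi^{-1}(F_K).$$
We call these the success probability, the risk, and the reliability index. Dots denote derivatives along an affinely parameterized segment in $(\mu,\theta)$.

### A. Curved Parameterizations

**Definition 1.** For $c>0$, the map $\Sigma$ is *$c$-curved* if, for every $N\in\mathbb R^d$ and along every segment, $v=N^\top\Sigma N$ satisfies
$$2v\ddot v\ge(1+c)\dot v^2.\tag{6}$$

Where the standard deviation $\sigma=\sqrt v$ is positive, (6) reads $\sigma\ddot\sigma\ge c\dot\sigma^2$.

**Lemma 1.**

(i) Constant maps are $c$-curved. Sums of $c$-curved maps, and their images $E\Sigma E^\top$ under a fixed matrix $E$, are $c$-curved.

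(ii) The map $\Lambda\mapsto\Lambda^{-1}$ is $3$-curved on $\Lambda\succ0$, and is not $c$-curved for any $c>3$.

(iii) For symmetric $A$, the map $s\mapsto e^{sA}$ is $1$-curved.

(iv) For $P\succeq0$ and $k>0$, the map $L\mapsto LL^\top+P$ is $(1/k)$-curved on the convex set $\{L:LL^\top\preceq kP\}$.

*Proof.* (i) Inequality (6) and $v\ge0$ imply $\ddot v\ge0$. Closure under sums follows from $\sqrt{v_1\ddot v_1}+\sqrt{v_2\ddot v_2}\le\sqrt{(v_1+v_2)(\ddot v_1+\ddot v_2)}$. The other claims are immediate.

(ii) With $y=\Lambda^{-1}N$, we have $v=y^\top\Lambda y$, $\dot v=-y^\top\dot\Lambda y$, and $\ddot v=2y^\top\dot\Lambda\Lambda^{-1}\dot\Lambda y$. Cauchy–Schwarz gives $v\ddot v\ge2\dot v^2$, with equality along $\Lambda=sI$.

(iii) Here $v$ is a nonnegative combination of exponentials, so $v\ddot v\ge\dot v^2$.

(iv) Combine $v\ge(1+1/k)|L^\top N|^2$, $\ddot v=2|\dot L^\top N|^2$, and $|\dot v|\le2|L^\top N||\dot L^\top N|$. ∎

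### B. Gaussian Needles

Reduction to one-dimensional "needles" goes back to the localization lemma [18]. We need the needles to be exactly Gaussian. The next lemma is a discrete form of Eldan's stochastic localization [19], steered to preserve one integral as in Eldan, Koehler, and Zeitouni [20].

**Lemma 2.** Let $K$ be closed with $0<\gamma(K)<1$. There is a random pair of vectors $(m,e)$, with $0<|e|\le1$, such that for an independent $\xi\sim\mathcal N(0,1)$,
$$m+\xi e\sim\gamma,\qquad \Pr[m+\xi e\in K\mid m,e]=\gamma(K)\quad\text{almost surely}.$$

*Proof.* The case $d=1$ is trivial. Let $d\ge2$, put $f(m,C)=\mathcal N(m,C)(K)$, and start from $(m,C)=(0,I)$.

Fix $\epsilon\in(0,1)$. Given $(m,C)$, choose measurably a unit vector $w$ that lies in the span of two top eigenvectors of $C$ and is orthogonal to $\mathbb E[G\,1_K(m+C^{1/2}G)]$. Draw a fresh standard normal $\xi$ and set
$$m'=m+\sqrt\epsilon\,\xi\,C^{1/2}w,\qquad C'=C-\epsilon\,C^{1/2}ww^\top C^{1/2}.$$
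The average of $\mathcal N(m',C')$ over $\xi$ is $\mathcal N(m,C)$.

Expand the function $t\mapsto\Pr[m+C^{1/2}G\in K\mid w\cdot G=t]$ as $\sum_i f_ih_i(t)$ in orthonormal Hermite polynomials. Then $f_0=f(m,C)$ and $\sum_i f_i^2\le1$, and $f_1=0$ by the choice of $w$. Mehler's formula gives $f(m',C')=\sum_i\epsilon^{i/2}f_ih_i(\xi)$. So $f$ changes by a martingale increment of variance at most $\epsilon^2$. Meanwhile $\operatorname{tr}C$ drops by at least $\epsilon$ times the second largest eigenvalue of $C$.

Take $\epsilon=j^{-2}$ and perform $j^3$ steps. The final pair satisfies $\mathbb E(f-\gamma(K))^2\le1/j$. Since $C$ only decreases, its final second eigenvalue is at most $d/j$.

The laws of these pairs are tight, because $\mathbb E|m|^2\le d$ and $0\preceq C\preceq I$. Take a weak limit point as $j\to\infty$. In the limit $C$ has rank at most one, and the mixture of $\mathcal N(m,C)$ is still $\gamma$. Since $K$ is closed, $f$ is upper semicontinuous, so $f\ge\gamma(K)$ almost surely by the portmanteau theorem. But $\mathbb Ef=\gamma(K)$, so equality holds almost surely. Write $C=ee^\top$. Then $e\ne0$ because $0<f<1$. ∎

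Now let $K$ be a smooth body with $\gamma(K)=\Phi(a)$ and $a>0$. Since $\gamma(\partial K)=0$, almost every needle meets the interior of $K$. It meets $K$ in a segment $\{m+te:-r_-\le t\le r_+\}$ with
$$\bar\Phi(r_+)+\bar\Phi(r_-)=\bar\Phi(a),\qquad\text{hence }r_\pm>a.\tag{7}$$
Put $e_\pm=\pm e$ and $x_\pm=m+r_\pm e_\pm$. Let $n_\pm$ be the outer normal of $K$ at $x_\pm$, scaled so that $n_\pm\cdot e_\pm=1$. For a quantity $g$ attached to the two ends, write
$$\langle g\rangle=\mathbb E\big[\phi(r_+)g_++\phi(r_-)g_-\big].$$
We drop the sign $\pm$ when discussing a single end.

**Lemma 3.** Let $\Pi$ be the Hessian of $\mu\mapsto\Pr[G+\mu\notin K]$ at $0$.

(i) We have $\Pi\succeq\langle r\,nn^\top\rangle\succeq0$.

(ii) Let $Z$ be a Lipschitz $C^1$ vector field on $\mathbb R^d$. Put $z=n\cdot Z(x)$ and $b=n\cdot DZ(x)e$. Then, as $s\to0$,
$$\Pr[G+sZ(G)\notin K]\ge\bar\Phi(a)+s\langle z\rangle+\tfrac12s^2\langle rz^2-2bz\rangle-o(s^2).$$

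*Proof.* (i) Fix $y\in\mathbb R^d$. By the supporting half-spaces at $x_\pm$, the probability of $G+sy\notin K$ on a given needle is at least
$$g(s)=\min\Big\{1,\ \sum_\pm\bar\Phi(r_\pm-s\,n_\pm\cdot y)\Big\},$$
with equality at $s=0$. For $r\ge0$ and any $t$, we have $\bar\Phi(r-t)+\bar\Phi(r+t)\ge2\bar\Phi(r)$. Also $2g(0)\le1$. Hence $g(s)+g(-s)-2g(0)\ge0$ for all $s$. Dividing by $s^2$ and applying Fatou's lemma gives $y^\top\Pi y\ge\langle r(n\cdot y)^2\rangle$.

(ii) Let $\ell$ bound both $\sup_K|Z|$ and the Lipschitz constant of $Z$. Fix one end and put $\kappa=|s|\ell|n|$, so that $|sz|\le\kappa$.

Suppose $\kappa\le1/2$. The function $t\mapsto t+s\,n\cdot Z(x+te)$ has slope at least $1/2$. Its root $\delta$ satisfies
$$|\delta|\le2\kappa,\qquad|\delta+sz|\le2\kappa^2,\qquad\delta=-sz+s^2bz+o(s^2).$$
For $t>\delta$, the perturbation sends the point $x+te$ outside the supporting half-space at $x$. Set $g(s)=\bar\Phi(\max\{0,r+\delta\})$. If instead $\kappa>1/2$, set $g(s)=0$. The two tails counted in this way are disjoint, so the probability of leaving $K$ on the needle is at least $g_+(s)+g_-(s)$.

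For every real $\delta$,
$$\bar\Phi(\max\{0,r+\delta\})\ge\bar\Phi(r)-\phi(r)\delta-\phi(r)\delta^2/a.$$
For $\delta\ge-r$ this follows from convexity of $\bar\Phi$ on $[0,\infty)$. For $\delta<-r$ the right side is at most $\bar\Phi(r)$. Using this when $\kappa\le1/2$, and $\bar\Phi(r)\le\phi(r)/a$ when $\kappa>1/2$, we get in both cases
$$\frac{g(s)-\bar\Phi(r)-s\phi(r)z}{s^2}\ge-\Big(2+\frac4a\Big)\ell^2\phi(r)|n|^2.$$
The right side is integrable, since $a\langle|n|^2\rangle\le\operatorname{tr}\Pi$ by (i). The left side tends to $\frac12\phi(r)(rz^2-2bz)$. Fatou's lemma finishes the proof. ∎

For log-concavity we also need a trace inequality on a single needle.

**Lemma 4.** Let $a>0$, let $r,l$ be finite with $\bar\Phi(r)+\bar\Phi(l)=\bar\Phi(a)$, and put $k=a(a+\lambda(a))$. Every $f\in C^1[-l,r]$ satisfies
$$\int_{-l}^r(f'^2+f^2)\phi\,dt\ge k\Big(\frac{\phi(r)}rf(r)^2+\frac{\phi(l)}lf(-l)^2\Big).$$

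*Proof.* If $w'+w^2-tw=1$, then
$$(wf^2\phi)'=\big(f^2+f'^2-(f'-wf)^2\big)\phi.$$
It therefore suffices to find such a $w$ on $[-l,r]$ with $w(r)\ge k/r$ and $w(-l)\le-k/l$. By symmetry assume $r\le l$. If $r^2\ge k$, take $w(t)=t$.

Suppose $r^2<k$, and write $\lambda=\lambda(a)$. Then $r<a+\lambda/2$. If also $l<a+\lambda$, convexity of $\bar\Phi$ on $[0,\infty)$ would give $\bar\Phi(a)>2\bar\Phi(a)-\frac32\lambda\phi(a)$. This says $\phi(a)^2>\frac23\Phi(a)\bar\Phi(a)$, contradicting (2). So $l\ge a+\lambda$, and $l^2-k\ge a\lambda$.

Define $J(t)=t\phi(t)/(t^2-k)$ and $\chi=1+(1+k)/(a\lambda)$. The Mills bound gives
$$0<J(l)\le\frac{l^2+1}{l^2-k}\,\bar\Phi(l)\le\chi\,\bar\Phi(l).$$
For $t\in[a,r]$, put $y=k-t^2\in(0,a\lambda]$. By (2), $k/y\ge1+a/\lambda\ge1+k$. Hence
$$-\frac{J'(t)}{\phi(t)}=1+\frac1y\Big(\frac{2k}y-1-k\Big)\ge\chi.$$
Since $\int_a^r\phi=\bar\Phi(l)$, integration gives $J(a)-J(r)\ge J(l)$.

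Now let $D(t)=\Phi(t)-\Phi(r)-J(r)$. Because $J(a)=-\Phi(a)$, we have $D(-l)=J(a)-J(r)\ge J(l)>0$. So $D>0$ on $[-l,r]$, and $w=t+\phi/D$ solves the differential equation there. It satisfies $w(r)=k/r$ and $w(-l)\le-l+\phi(l)/J(l)=-k/l$. ∎

### C. Second Derivatives of the Risk

By (2), the function $a(a+\lambda(a))$ increases from $0$ to $\infty$ on $a>0$. Define $a_c$ by
$$a_c\,(a_c+\lambda(a_c))=1/c.$$
Then $0<a_c<c^{-1/2}$.

**Lemma 5.** Let $K$ be a smooth body, and let $\Sigma\succ0$ be $c$-curved. At any point of any segment:

(i) if $\beta_K\ge c^{-1/2}$, then $\ddot F_K\le0$ and $\ddot\beta_K\le\dot\beta_K^2/(c\beta_K)$;

(ii) if $\beta_K\ge a_c$, then $\ddot F_K\le\dot F_K^2/F_K$.

*Proof.* We omit the subscript $K$. After an affine change of coordinates, $\mu=0$ and $\Sigma=I$ at the given point. Let $a$ be the value of $\beta$ there.

*(Choice of a coupling)* We realize the first-order change of covariance by a linear map adapted to $K$. Fix $\epsilon>0$ and put $\Pi_\epsilon=\Pi+\epsilon I\succ0$. Let $S$ be the symmetric solution of the Lyapunov equation $\Pi_\epsilon^{-1}S+S\Pi_\epsilon^{-1}=\dot\Sigma$. Then $M=\Pi_\epsilon^{-1}S$ satisfies $M+M^\top=\dot\Sigma$.

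Let $w_i$ be an orthonormal eigenbasis of $\Pi_\epsilon^{-1/2}S\Pi_\epsilon^{-1/2}$, and put $N_i=\Pi_\epsilon^{1/2}w_i$. Then $\Pi_\epsilon=\sum_iN_iN_i^\top$, and each $N_i$ is an eigenvector of $M^\top$. Applying (6) to these $d$ directions gives
$$\operatorname{tr}(M^\top\Pi M)\le\sum_i|M^\top N_i|^2=\sum_i\frac{(N_i^\top\dot\Sigma N_i)^2}{4|N_i|^2}\le\frac{\operatorname{tr}(\Pi_\epsilon\ddot\Sigma)}{2(1+c)}.\tag{8}$$

Let $Z(x)=\dot\mu+Mx$ and $R_Z(s)=\Pr[G+sZ(G)\notin K]$. The vector $G+sZ(G)$ has mean $s\dot\mu$ and covariance $I+s\dot\Sigma+s^2MM^\top$. By the heat equation, the gradient of the risk with respect to the covariance is $\Pi/2$. Hence
$$\dot R=\dot R_Z,\qquad\ddot R=\ddot R_Z+\tfrac12\operatorname{tr}\big(\Pi(\ddot\Sigma-2MM^\top)\big).$$
By (8) and Lemma 3(i),
$$\ddot R\ge\ddot R_Z+c\,\langle r|M^\top n|^2\rangle-\tfrac\epsilon2\operatorname{tr}\ddot\Sigma.\tag{9}$$

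*(Proof of (i))* Lemma 3(ii), used for both signs of $s$, gives $\dot R=\langle z\rangle$ and $\ddot R_Z\ge\langle rz^2-2bz\rangle$. Since $|e|\le1$, we have $|b|\le|M^\top n|$. The first two terms on the right of (9) are therefore at least
$$\langle rz^2-2bz+crb^2\rangle\ge\Big\langle\Big(r-\frac1{cr}\Big)z^2\Big\rangle\ge\Big(1-\frac1{ca^2}\Big)\langle rz^2\rangle.$$
By (3) and (7), $\langle1/r\rangle\le\phi(a)/a$. Cauchy–Schwarz then gives $\langle rz^2\rangle\ge a\dot R^2/\phi(a)$. Letting $\epsilon\to0$, we obtain
$$\ddot R\ge\Big(a-\frac1{ca}\Big)\frac{\dot R^2}{\phi(a)}\ge0.$$
Substituting $\dot R=-\phi(a)\dot\beta$ and $\ddot R=\phi(a)(a\dot\beta^2-\ddot\beta)$ proves (i).

*(Proof of (ii))* We bound $\ddot R_Z$ by the Reilly formula method of Kolesnikov and Milman [21]. Write $\operatorname{div}_\gamma U=\operatorname{div}U-x\cdot U$, and let $\hat n$ be the unit outer normal. Boundary integrals are taken against the Gaussian density. For smooth fields $U,X$, direct differentiation gives
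$$\operatorname{div}_\gamma\big(U\operatorname{div}_\gamma X-(DX)U\big)=\operatorname{div}_\gamma U\operatorname{div}_\gamma X-\operatorname{tr}(DU\,DX)-U\cdot X.$$
Let $Q(U,X)$ be the integral of the right side over $K$ against $\gamma$. The form $Q$ is symmetric, and the divergence theorem gives
$$Q(U,X)=\int_{\partial K}\big((U\cdot\hat n)\operatorname{div}_\gamma X-\hat n\cdot(DX)U\big).\tag{10}$$

If $p$ is the density of $\gamma$, the density of $G+sZ(G)$ has second derivative $\sum_{i,j}\partial_i\partial_j(Z_iZ_jp)$ at $s=0$. Integrating over $K$ yields
$$-\ddot R_Z=\int_{\partial K}\big((Z\cdot\hat n)\operatorname{div}_\gamma Z+\hat n\cdot MZ\big)=Q(Z,Z)+2\int_{\partial K}\hat n\cdot MZ.$$

The Neumann problem provides a gradient field $Y$, smooth up to $\partial K$, with $Y\cdot\hat n=Z\cdot\hat n$ on $\partial K$ and $\operatorname{div}_\gamma Y$ constant in $K$. The constant is $F^{-1}\int_{\partial K}Z\cdot\hat n=\dot R/F$.

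The field $U=Z-Y$ is tangent to $\partial K$. By (10), $Q(U,Z)=-\int_{\partial K}\hat n\cdot MU$. Also $Q(U,U)\ge0$, because $-\hat n\cdot(DU)U$ is the second fundamental form of $\partial K$ evaluated at $U$. Now use $Q(Z,Z)=Q(Y,Y)+2Q(U,Z)-Q(U,U)$ and the symmetry of $DY$:
$$-\ddot R_Z\le\frac{\dot F^2}F-\int_K\big(\|DY\|_{\rm HS}^2+|Y|^2\big)d\gamma+2\int_{\partial K}\hat n\cdot MY.\tag{11}$$

We evaluate both integrals on the needles. Extend $Y$ smoothly with compact support. The boundary integral is the derivative of $\Pr[G+sMY(G)\notin K]$ at $s=0$. By Lemma 3(ii), it equals $\langle M^\top n\cdot Y\rangle$.

Along a needle, $|\frac d{dt}Y(m+te)|\le\|DY\|_{\rm HS}$. Apply Lemma 4 to each coordinate of $Y$. Since $a\ge a_c$, the integral over $K$ in (11) is at least $\langle|Y|^2/(cr)\rangle$.

Combining these with (9) gives
$$\ddot F-\frac{\dot F^2}F\le\Big\langle2M^\top n\cdot Y-cr|M^\top n|^2-\frac{|Y|^2}{cr}\Big\rangle+\frac\epsilon2\operatorname{tr}\ddot\Sigma\le\frac\epsilon2\operatorname{tr}\ddot\Sigma.$$
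Let $\epsilon\to0$. ∎

### D. The Principle

A function $f$ with values in $(0,\infty]$ is *$q$-concave* if $f_s\ge((1-s)f_0^q+sf_1^q)^{1/q}$ along segments. For $q=0$ we use the geometric mean, and infinite values are treated by continuity.

**Theorem 1 (Half-space principle).** Let $c>0$. Consider the following properties of $K$, in the variables $(\mu,\theta)\in\mathbb R^d\times\Theta$.

(A) The set $\{\beta_K\ge a_c\}$ is convex, and $\log F_K$ is concave on it.

(B) The set $\{\beta_K\ge c^{-1/2}\}$ is convex, and the risk $R_K$ is convex on it.

(C) The set $\{\beta_K\ge c^{-1/2}\}$ is convex, and $\beta_K$ is $(1-1/c)$-concave on it.

If $\Sigma$ is $c$-curved, all three hold for every closed convex $K$. Conversely, if any one of them holds for every closed half-space, then $\Sigma$ is $c$-curved.

*Proof.* *(Smooth bodies)* First let $K$ be a smooth body and $\Sigma\succ0$. Let $p$ be $\Phi(a_c)$ or $\Phi(c^{-1/2})$, and take a segment with $F_K\ge p$ at both ends.

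Suppose $F_K<p$ somewhere on it. Dilate $K$ about an interior point until the minimum of the success probability over the segment equals $p$. By Lemma 5(ii), the success probability of the dilated body is log-concave on the whole segment. Its minimum is therefore attained at an end. But at the ends it exceeds $p$, a contradiction.

Thus $F_K\ge p$ throughout, and Lemma 5 gives (A), (B), and (C) along the segment.

*(General sets)* Each claim has the form $F_s\ge\Psi(F_0,F_1)$ whenever $F_0,F_1\ge p$, where $\Psi$ is continuous and nondecreasing. Let $X_s$ denote the Gaussian vectors along the segment, and let $K^\delta$ be the open $\delta$-neighborhood of $K$.

A Gaussian has connected support. Hence, for $i=0,1$, either $F_i=1$ or $\Pr[X_i\in K^\delta]>F_i$. In both cases $\Pr[X_i\in K^\delta]>p$. We can therefore choose a smooth body $K'\subset K^\delta$ with
$$\Pr[X_i\in\operatorname{int}K']>\max\{p,F_i-\delta\},\qquad i=0,1.$$
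For small $\epsilon$, the first step applies to $K'$ and the $c$-curved map $\Sigma+\epsilon I$. Letting $\epsilon\to0$, the portmanteau theorem gives
$$\Pr[X_s\in K^\delta]\ge\Psi\big(\max\{p,F_0-\delta\},\max\{p,F_1-\delta\}\big).$$
Now let $\delta\to0$.

*(Converse)* It suffices to check (6) at interior points of segments. Where $v=0$, we have $\dot v=0$ and there is nothing to prove. Where $\sigma=\sqrt v>0$, take $K=\{x:N^\top x\le0\}$. Then $\beta\sigma=-N^\top\mu$ is affine, so
$$\ddot\beta=-2\dot\beta\,\dot\sigma/\sigma-\beta\,\ddot\sigma/\sigma.$$
The values of $\beta$ and $\dot\beta$ can be prescribed freely through $\mu$ and $\dot\mu$. For $k>0$, the inequality $\ddot\beta\le k\dot\beta^2$ holds for all $\dot\beta$ exactly when $\sigma\ddot\sigma\ge\dot\sigma^2/(k\beta)$.

Properties (A), (B), and (C) give this inequality with $k=\beta+\lambda(\beta)$, $k=\beta$, and $k=1/(c\beta)$, respectively. In each case, $k\beta\to1/c$ as $\beta$ decreases to the stated threshold. ∎

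As $c$ varies, both $\bar\Phi(a_c)$ and $\bar\Phi(c^{-1/2})$ range over $(0,1/2)$. So the principle applies at every risk level below $1/2$. Lemma 1 gives the following instances, with decimals truncated.

| Covariance | $c$ | $F_K$ log-concave for risk up to | $R_K$ convex for risk up to | Exponent in (C) |
|---|---|---|---|---|
| $\Lambda^{-1}$ | $3$ | $0.361$ | $0.281$ | $2/3$ |
| $e^{sA}$ | $1$ | $0.200$ | $0.158$ | $0$ |
| $LL^\top+P$, with $LL^\top\preceq kP$ | $1/k$ | $\bar\Phi(a_{1/k})$ | $\bar\Phi(\sqrt k)$ | $1-k$ |

By the converse and Lemma 1(ii), the exact values $\bar\Phi(a_3)$, $\bar\Phi(3^{-1/2})$, and $2/3$ behind the first row cannot be increased.

## V. Mixed-Integer Convex Reformulation

### A. Convexity of Risk Predicate Constraints

We also need monotonicity in the covariance. This comparison appears in Fogarty [22], and it follows quickly from Lemma 3.

**Lemma 6.** Let $K$ be closed and convex, and let $0\preceq\Sigma\preceq\Sigma'$. If $\mathcal N(\mu,\Sigma')(K)>1/2$, then $\mathcal N(\mu,\Sigma)(K)\ge\mathcal N(\mu,\Sigma')(K)$.

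*Proof.* Let $K$ be a smooth body and $\Sigma\succ0$. Along the segment from $\Sigma$ to $\Sigma'$, we have $\dot R=\frac12\operatorname{tr}((\Sigma'-\Sigma)\nabla_\mu^2R)$. By Lemma 3(i) and a change of coordinates, this is nonnegative wherever $R<1/2$. So $R$ cannot increase as we move back from $\Sigma'$ to $\Sigma$. The approximation in the proof of Theorem 1 gives the general case. ∎

**Lemma 7.** For $\tau\le0.36$, the predicate (4) is concave in $(\mu,\Lambda,u)$ and nondecreasing in $\Lambda$. For $\Delta\le0.28$, constraint (5) is convex and is preserved when the precisions increase.

*Proof.* The vector $(x,u,\eta)$ is Gaussian with mean $(\mu,u,\eta)$ and covariance $\operatorname{diag}(\Lambda^{-1},0,0)$, which is $3$-curved. The constraint $h^p\ge\eta$ says that this vector lies in the closed convex set $\{\bar h(x,u)\ge\eta\}$ with probability at least $1-\tau$. Since $1-\tau\ge\Phi(a_3)$, Theorem 1(A) shows that the hypograph of $h^p$ is convex.

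Constraint (5) forces each summand to be at most $0.28<\bar\Phi(3^{-1/2})$. In that range each summand is convex by Theorem 1(B). Both monotonicity claims follow from Lemma 6. ∎

### B. Final MICP Formulation

Following [1], replace the precision update in (1) by
$$0\prec\Lambda_{t+1}\preceq(A_t\Lambda_t^{-1}A_t^\top+W_t)^{-1}+\mathcal I_{t+1}(\mu_{t+1}).\tag{12}$$
Once binary variables select a concave piece of $\mathcal I_{t+1}$, this constraint is convex [1, Lemma 1]. Encode $\rho^\psi\ge\eta$ in the standard way [17], with binary variables that select which constraints $h^p\ge\eta$ are enforced. Keep the objective and the other constraints of Problem 1. We call the result *the MICP*.

## VI. Theoretical Analysis

### A. Soundness, Completeness, and Optimality

**Theorem 2.** Under the assumptions of Section II-A, let every risk predicate have $\tau\le0.36$, and let $\Delta\le0.28$. Then the MICP is convex for each value of its binary variables. It has the same feasible pairs $(u,\eta)$ as Problem 1, and hence the same optimal value and optimal inputs.

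*Proof.* Convexity follows from Lemma 7. The rest is the argument of [1, Lemma 3]. A trajectory of (1) satisfies (12), which gives completeness.

Conversely, take a feasible point of the MICP and run (1) with its inputs. The means agree. The precision update is monotone, so by induction the exact precisions dominate the relaxed ones. By Lemma 7, no predicate value decreases and (5) still holds. Hence $\rho^\psi\ge\eta$ on the exact trajectory. ∎

### B. Closed-Loop Mission Risk

Because Theorem 1 is independent of the dimension, it also applies to whole trajectories. In this subsection measurements are random, and we do not assume maximum likelihood observations.

Let $\psi$ be an ordinary STL formula built from concave predicates using only conjunction and the always operator. Its robustness $\rho^\psi(x,u)$ on the realized trajectory is concave. Consider the constraint
$$\Pr[\rho^\psi(x,u)\ge\eta]\ge1-\tau.\tag{13}$$
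Let $\bar u$ be the nominal input and $\mu$ the corresponding nominal path.

**Theorem 3.**

(i) *Fixed gains.* Let $u_t=\bar u_t+\sum_{s\le t}\Gamma_{ts}(y_s-H_s\mu_s)$ with fixed matrices $\Gamma_{ts}$. Suppose the measurement noises are independent with laws $\mathcal N(0,V_t(\mu_t))$, and $\mu_t$ is confined to a convex set on which $V_t^{-1}$ is matrix-concave. For $\tau\le0.36$, constraint (13) is convex in $(\bar u,\eta)$.

(ii) *Optimized gains.* Suppose $V_t$ does not depend on the state and $\psi$ involves only states. Let $u=\bar u+\Gamma\varepsilon$, where $\varepsilon$ stacks the normalized Kalman innovations and $\Gamma$ is causal. Let $P$ be the covariance of the state trajectory given all measurements, and put $L=\operatorname{Cov}(x,\varepsilon)$. For $k>0$ and $\tau\le\bar\Phi(a_{1/k})$, constraint (13) together with $LL^\top\preceq kP$ is convex in $(\bar u,\Gamma,\eta)$.

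*Proof.* (i) The trajectory $(x,u)$ is Gaussian with mean affine in $\bar u$. Its covariance has the form $E_0E_0^\top+\sum_{t\ge1}E_tJ_t^{-1}E_t^\top$, with fixed matrices $E_t$ and $J_t=V_t(\mu_t)^{-1}$. By Lemma 1, this is $3$-curved in $(J_t)$. So a convex combination of two feasible plans satisfies (13) when the $J_t$ are combined in the same way. By concavity, the actual $J_t$ dominate this combination. Lemma 6 finishes the proof.

(ii) The innovations do not depend on the inputs. Thus $x=\mu+L\varepsilon+\tilde x$, where $L$ is affine in $\Gamma$, and the smoothing error $\tilde x\sim\mathcal N(0,P)$ is independent of $\varepsilon$ and unaffected by the policy. Apply Lemma 1(iv) and Theorem 1(A). ∎

For instance, part (ii) allows $k=9$ at $\tau=10^{-3}$, for every horizon and any number of predicates.

### C. Gaussian Inequalities

**Corollary 1.** Let $K_0,K_1,K$ be closed convex sets and let $\Sigma_0,\Sigma_1\succ0$. For $s\in[0,1]$, put
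$$\beta_s=\Phi^{-1}\big(\mathcal N(0,\Sigma_s)((1-s)K_0+sK_1)\big).$$

(i) If $\Sigma_s^{-1}=(1-s)\Sigma_0^{-1}+s\Sigma_1^{-1}$ and $\beta_0,\beta_1\ge1/\sqrt3$, then
$$\beta_s^{2/3}\ge(1-s)\beta_0^{2/3}+s\beta_1^{2/3}.$$

(ii) If $\Sigma_s=\Sigma_0^{1/2}(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})^s\Sigma_0^{1/2}$ and $\beta_0,\beta_1\ge1$, then $\beta_s\ge\beta_0^{1-s}\beta_1^s$.

(iii) For symmetric $A$, the set of real $s$ with $\gamma(e^{sA}K)\ge\Phi(a_1)=0.7995\ldots$ is an interval, and $\gamma(e^{sA}K)$ is log-concave on it.

Half-spaces give nontrivial equality cases in (i) and (ii), and the level in (iii) cannot be lowered.

*Proof.* Take the closed convex hull of $(K_0\times\{0\})\cup(K_1\times\{1\})$. Its end sections contain $K_0$ and $K_1$, and its section at $s\in(0,1)$ is the closure of $(1-s)K_0+sK_1$. Apply Theorem 1(C) with mean $(0,s)$ and covariance $\operatorname{diag}(\Sigma_s,0)$. Lemma 1 gives $c=3$ in (i) and $c=1$ in (ii). For (iii), apply Theorem 1(A) to $\gamma(e^{sA}K)=\mathcal N(0,e^{-2sA})(K)$.

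In dimension one, $K_i=(-\infty,\Sigma_i^{-1}]$ gives equality in (i), and $K_0=K_1=(-\infty,1]$ gives equality in (ii). Finally, the second derivative of $\log\Phi(ae^s)$ at $s=0$ is $a\lambda(a)\big(1-a(a+\lambda(a))\big)$, which is positive for $0<a<a_1$. ∎

## VII. Examples

**Face-wise predicates.** Let the goal be a cube in $\mathbb R^6$, with a centered isotropic belief that violates each face with probability $0.05$. All twelve half-space predicates hold at $\tau=0.05$. Yet the state is in the goal with probability only $0.9^6\approx0.53$. Predicate (4) enforces $0.95$ and remains convex.

**Risk allocation.** Let the goal be a regular $m$-gon circumscribed about the unit disc, with a centered belief of precision $\ell I$. The true risk is at most $e^{-\ell/2}$, so $\ell=2\log(1/\tau)$ suffices for every $m$. Boole's inequality requires $m\bar\Phi(\sqrt\ell)\le\tau$, even under the best allocation. This forces $\ell\to\infty$ as $m\to\infty$.

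**Convex half-space constraints are not enough.** Parameterize $\Sigma=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$ by $\sigma$. Every half-space chance constraint with $\tau\le1/2$ is then a second-order cone constraint. However, let $K=[0,\infty)^2$ and $a>0$. The beliefs $(\mu;\sigma)=(a,0;1,0)$ and $(0,a;0,1)$ both have success probability $\Phi(a)$, while their midpoint has $\Phi(a)^2$. So the joint constraint is nonconvex at every $\tau\in(0,1/2)$. This is why Theorem 1 assumes convexity of the half-space *risk*, rather than only of its sublevel sets.

## VIII. Conclusion

For smoothly parameterized Gaussians with a free mean, half-spaces determine whether the risk of leaving a convex set is convex below any given level under $1/2$. They likewise determine log-concavity of the success probability. The information form passes both tests at the usual risk levels, so the MICP of [1] extends to exact joint chance constraints.

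Two matters remain open. Our thresholds are optimal for convexity of the risk and for log-concavity, but we have not determined whether the information-form chance constraint itself stays convex for $\bar\Phi(a_3)<\tau\le1/2$. Also, the new constraints require numerical evaluation of Gaussian probabilities, and we have not studied solver running times.

## References

[1] S. Han, J. Verhagen, K. Liang, and J. Tumova, "Belief space planning for risk signal temporal logic via mixed-integer convex programming," arXiv:2610.16696, 2026.

[2] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," in *FORMATS/FTRTFT*, 2004.

[3] S. Safaoui, L. Lindemann, D. V. Dimarogonas, I. Shames, and T. H. Summers, "Control design for risk-based signal temporal logic specifications," *IEEE Control Syst. Lett.*, 2020.

[4] M. Vahs, C. Pek, and J. Tumova, "Risk-aware spatio-temporal logic planning in Gaussian belief spaces," in *ICRA*, 2023.

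[5] L. Blackmore, M. Ono, and B. C. Williams, "Chance-constrained optimal path planning with obstacles," *IEEE Trans. Robot.*, 2011.

[6] A. Prékopa, *Stochastic Programming*. Kluwer, 1995.

[7] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, 1983.

[8] M. Lubin, D. Bienstock, and J. P. Vielma, "Two-sided linear chance constraints and extensions," arXiv:1507.01995.

[9] R. Henrion and C. Strugarek, "Convexity of chance constraints with independent random variables," *Comput. Optim. Appl.*, 2008.

[10] W. van Ackooij and J. Malick, "Eventual convexity of probability constraints with elliptical distributions," *Math. Program.*, 2019.

[11] Y. Laguel, W. van Ackooij, J. Malick, and G. M. Ramalho, "On the convexity of level-sets of probability functions," arXiv:2102.04052.

[12] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *J. Funct. Anal.*, 2004.

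[13] P. Nayar and T. Tkocz, "A note on a Brunn–Minkowski inequality for the Gaussian measure," *Proc. Amer. Math. Soc.*, 2013.

[14] B. Ammari, "Sharp Gaussian Brunn–Minkowski inequalities," arXiv:2611.22749, 2026.

[15] E. Milman, S. Nakamura, and H. Tsuji, "Gaussian inequalities with different covariance matrices – the heterovariant Gaussian Brunn–Minkowski inequality," arXiv:2610.13596, 2026.

[16] R. Platt, R. Tedrake, L. Kaelbling, and T. Lozano-Pérez, "Belief space planning assuming maximum likelihood observations," in *Robotics: Science and Systems*, 2010.

[17] C. Belta and S. Sadraddini, "Formal methods for control synthesis: An optimization perspective," *Annu. Rev. Control Robot. Auton. Syst.*, 2019.

[18] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Struct. Algorithms*, 1993.

[19] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

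[20] R. Eldan, F. Koehler, and O. Zeitouni, "A spectral condition for spectral gap: Fast mixing in high-temperature Ising models," *Probab. Theory Relat. Fields*, 2022.

[21] A. V. Kolesnikov and E. Milman, "Poincaré and Brunn–Minkowski inequalities on the boundary of weighted Riemannian manifolds," *Amer. J. Math.*, 2018.

[22] C. B. Fogarty, "Gaussian comparison above the median," arXiv:2607.06874, 2026.
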